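\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Eppt}{E_{\mathrm{ppt}}}
\newcommand{\Esep}{E_{\mathrm{sep}}}
\newcommand{\Ecost}{E_{\mathrm{cost}}^{\epsilon}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\begin{center}
{\Large\textbf{Entanglement of Mixed Free-Fermion States:\\[2pt] the Asymptotic PPT Cost is Half the Mutual Information}}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
{\bf\boldmath
Mutual information counts classical as well as quantum correlations. A volume law for it, such as the one found in the driven quantum symmetric simple exclusion process (QSSEP), therefore need not say anything about entanglement. We prove that for fermionic Gaussian states it does. For every such state on $N$ modes and every bipartition, the relative entropy of entanglement with respect to states with positive partial transpose (PPT) is half the mutual information up to $O(\log N)$. The entanglement cost under PPT operations, at fixed error, is half the mutual information up to $O(\sqrt N)$. Both identities become exact per copy for many fermionic copies. If the Gaussian state is real in the occupation basis, the same formula gives the regularized relative entropy with respect to separable states, for any number of parties. The lower bound extends to interacting fermions: under parity superselection, the relative entropy of entanglement of any state is at least half the mutual information of the Gaussian state with the same two-point function. In QSSEP, the density of either PPT measure is thus one half of the mutual information density, and it is positive for every non-zero bias.
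}

\vspace{10pt}
\noindent\rule{\textwidth}{1pt}
\tableofcontents
\noindent\rule{\textwidth}{1pt}

\section{Introduction}

The correlations between two parts $A$ and $B$ of a quantum system in a state $\rho$ are measured by the mutual information
\[
I(\rho)=S(\rho_A)+S(\rho_B)-S(\rho),
\]
with $S(\rho)=-\Tr(\rho\log\rho)$. For a pure state, $I/2$ is the entanglement entropy, which counts the Bell pairs needed to prepare the state. For a mixed state there is in general no such relation. Two parties who share the outcome of a coin toss have $I=\log 2$ and no entanglement.

In many-body physics the mutual information is nevertheless a common substitute for mixed-state entanglement, because it can be computed. It obeys an area law in thermal equilibrium \cite{WVHC}. Gullans and Huse found that it obeys a volume law in current-driven mesoscopic conductors \cite{GH}, and Bernard and Hruza \cite{BH} obtained its exact density in the steady state of the open quantum symmetric simple exclusion process (QSSEP) \cite{BJ}. They asked which noisy driven systems share this volume law, and whether entanglement is determined by classical data on particle numbers (see also \cite{McC}). Behind both questions lies a third: how much of the mutual information is entanglement? The steady state is highly mixed, and at small bias one might expect the answer to be none. For free bosons driven by thermal reservoirs this is indeed the answer, since the state is a mixture of coherent states.

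For fermions, a Gaussian state is separable only if it is a product, once parity superselection is taken into account \cite{BCW,Spee}. Quantitative work has mostly concerned the negativity \cite{EZ,SSR,EEZ}. Much less is known about relative entropies and preparation costs. Upper bounds follow from the mutual information and from extendibility \cite{NS}. Salek et al.\ \cite{Salek} determined the regularized entanglement of formation of a particular two-mode state. Adesso \cite{Adesso} showed that Gaussian decompositions are not optimal for the entanglement of formation, and bounded it from below by second moments when each party has two modes. For general quantum states, the zero-error cost under operations that preserve positivity of the partial transpose (PPT) can now be computed \cite{LMR,MSL}. The usual cost, with vanishing error, is characterized by regularized expressions \cite{PG}.

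We show that for every fermionic Gaussian state the asymptotic PPT cost and the regularized PPT relative entropy of entanglement are both equal to $I/2$, just as for a pure state. A single copy obeys the same formula up to sub-extensive corrections, so the calculation of \cite{BH} is a calculation of entanglement in an operational sense. The lower bound on the relative entropy needs only the two-point function and holds with interactions. Everything follows from one inequality between $\sqrt{\rho}$ and $\sqrt{\rho_A\otimes\rho_B}$. We prove it with an iteration that drives any Gaussian state to the product of its marginals.

\section{Results on entanglement of fermions}\label{sec:results}

Consider $N=N_A+N_B$ fermionic modes $c_j$, divided into two non-empty sets $A$ and $B$. They may be part of a larger system. We order the modes of $A$ first, so that the Jordan--Wigner representation identifies the Fock space with $\cH_A\otimes\cH_B$. The local parities are $P_A$ and $P_B$. A state is \emph{physical} if it commutes with $P=P_AP_B$. Logarithms are natural, $\Tr$ is the trace on Fock space, $\tr$ is the trace of one-particle matrices, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

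In terms of the Majorana operators $\gamma_{2j-1}=c_j^\dagger+c_j$ and $\gamma_{2j}=i(c_j^\dagger-c_j)$, the covariance matrix $M$ of a physical state $\omega$ is defined by
\[
\Tr(\omega\,\gamma_j\gamma_k)=\delta_{jk}+iM_{jk}.
\]
It is real and antisymmetric, with $\|M\|\le1$. We write $\rho_M$ for the Gaussian state with covariance $M$, that is, the physical state whose moments follow from $M$ by Wick's rule. After an orthogonal change of Majorana operators it reads \cite{Bravyi}
\begin{equation}\label{eq:normal}
\rho_M=\prod_{l=1}^N\tfrac12\big(1+i\lambda_l\,\tilde\gamma_{2l-1}\tilde\gamma_{2l}\big),\qquad |\lambda_l|\le1 .
\end{equation}
The matrix of coherences is $G_{ij}=\Tr(\omega\,c_i^\dagger c_j)$. We write $\rho_G$ for the Gaussian state with coherences $G$ and $\langle c_ic_j\rangle=0$.

We call an operator $Y$ PPT if both $Y$ and its partial transpose $Y^\Gamma$ on $\cH_B$ are positive semidefinite. With $D(\omega\|\sigma)=\Tr\omega(\log\omega-\log\sigma)$, the two relative entropies of entanglement \cite{VP,Rains} are
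\[
\Esep(\omega)=\min_{\sigma\ \mathrm{separable}}D(\omega\|\sigma),\qquad
\Eppt(\omega)=\min_{\sigma\ \mathrm{PPT}}D(\omega\|\sigma).
\]
In both minima the state $\sigma$ is required to commute with $P_A$ and $P_B$, as does any state prepared locally from fermions. Clearly $\Eppt\le\Esep\le I$. Dropping the parity requirement lowers either quantity by at most $\log2$. Indeed, averaging $\sigma$ with $P\sigma P$ does not increase $D(\omega\|\sigma)$, and the further average
\[
\cE(X):=\tfrac12(X+P_AXP_A)
\]
satisfies $\cE(\sigma)\ge\sigma/2$.

A channel $\Lambda$ is a PPT operation if $X\mapsto\Lambda(X^\Gamma)^\Gamma$ is also completely positive \cite{Rains,APE}. This class contains all local operations with classical communication (LOCC), and we impose no parity restriction on it. If $\Phi_d$ is the maximally entangled state of Schmidt rank $d$, the cost of $\rho$ at error $\epsilon$ is
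\[
\Ecost(\rho)=\min\big\{\log d\ :\ \tfrac12\|\Lambda(\Phi_d)-\rho\|_1\le\epsilon\ \text{ for some PPT operation }\Lambda\big\}.
\]
Finally, $\omega^{(n)}$ denotes $n$ independent \emph{fermionic} copies of $\omega$, in which modes of different copies anticommute. It is a state on $nN$ modes, again represented with all modes of $A$ first. It is Gaussian if $\omega$ is, and $I(\omega^{(n)})=nI(\omega)$.

Our first result does not assume that the state is Gaussian.

\begin{theorem}\label{thm:lower}
Every physical state $\omega$, with covariance $M$ and coherences $G$, satisfies
\begin{equation}\label{eq:lower}
\Eppt(\omega)\ge\tfrac12I(\rho_M)\qquad\text{and}\qquad
\Eppt(\omega)\ge\tfrac12I(\rho_G)\ge2\sum_{i\in A,\,j\in B}|G_{ij}|^2 .
\end{equation}
\end{theorem}

Gaussian states attain the first bound up to a logarithm, and the same quantity is their cost.

\begin{theorem}\label{thm:main}
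For every Gaussian state $\rho$ on $N$ modes and every $0<\epsilon<1$,
\begin{align}
\tfrac12I(\rho)\le\Eppt(\rho)&\le\tfrac12I(\rho)+9\log(5N),\label{eq:rel}\\
\big|\Ecost(\rho)-\tfrac12I(\rho)\big|&\le K_\epsilon\sqrt N,\label{eq:cost}
\end{align}
where $K_\epsilon$ depends only on $\epsilon$. In particular,
\[
\lim_{n\to\infty}\frac1n\Ecost(\rho^{(n)})=\lim_{n\to\infty}\frac1n\Eppt(\rho^{(n)})=\frac12I(\rho).
\]
\end{theorem}

With time-reversal symmetry, PPT states can be replaced by separable ones, and the number of parties is arbitrary. For $k$ parties with marginals $\rho_i$ we put $I(\rho)=\sum_iS(\rho_i)-S(\rho)$, and we define $\Esep$ by minimizing over mixtures of products of $k$ physical states.

\begin{theorem}\label{thm:real}
Every Gaussian state $\rho$ shared by $k\ge2$ parties satisfies $\Esep(\rho)\ge\frac12I(\rho)$. If $\rho$ is moreover real in the occupation basis, then
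\[
\lim_{n\to\infty}\frac1n\Esep(\rho^{(n)})=\frac12I(\rho).
\]
\end{theorem}

The reality condition holds for the Gibbs states of any quadratic Hamiltonian with real hopping and pairing amplitudes, for their zero-temperature limits, and for their restrictions to arbitrary sets of modes.

Three consequences are immediate. Firstly, $I/2\le\Esep\le I$ for every Gaussian state, with no error term. Any area law, logarithmic law or volume law for the mutual information of lattice free fermions therefore holds for their relative entropy of entanglement. Secondly, $\Esep$ is convex and is at most the entanglement entropy on pure physical states. The bounds \eqref{eq:lower} therefore hold for the fermionic entanglement of formation studied in \cite{Salek,Adesso}, and for its regularization, with any number of modes. Thirdly, at fixed covariance the Gaussian state minimizes $\Eppt$ up to $9\log(5N)$. This is a fermionic counterpart of the extremality of bosonic Gaussian states \cite{WGC}. It also shows that no lower bound on $\Eppt$ in terms of $M$ can exceed \eqref{eq:lower} by more than this logarithm.

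\paragraph{The driven QSSEP.}
The open QSSEP \cite{BJ} is a chain of $N$ sites with Hamiltonian increments $dH_t=\sum_j(c_{j+1}^\dagger c_j\,dW_t^j+\mathrm{h.c.})$, where the $W^j$ are independent complex Brownian motions. Its end sites exchange particles, at rates independent of $N$, with reservoirs of densities $n_a$ and $n_b$. Each realization of the noise preserves Gaussian states, and the steady state is $\rho_G$ with a random matrix $G$. Theorem~\ref{thm:main} applies to each realization separately.

\begin{corollary}\label{cor:qssep}
In the steady state of the open QSSEP, let $A$ consist of the first $\lfloor cN\rfloor$ sites, with $0<c<1$, and $B$ of the others. Let $E$ stand for $\Eppt$ or for $\Ecost$ with fixed $0<\epsilon<1$. Then $(E-\frac12I)/N\to0$, uniformly in the noise. If $\chi_-$ and $\chi_+$ are the minimum and maximum of $x(1-x)$ between $n_a$ and $n_b\neq n_a$, then
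\begin{equation}\label{eq:volume}
\frac{(n_b-n_a)^2c^2(1-c)^2}{8\chi_+}\le\liminf_{N\to\infty}\frac{\mathbb E[E]}N\le\limsup_{N\to\infty}\frac{\mathbb E[E]}N\le\frac{(n_b-n_a)^2c^2(1-c)^2}{8\chi_-},
\end{equation}
where the last bound is void if $\chi_-=0$.
\end{corollary}

There is thus no threshold in the bias below which the entanglement ceases to be extensive. At small bias around a density in $(0,1)$, the two sides of \eqref{eq:volume} agree to leading order.

At arbitrary bias we can insert the limiting spectra found in \cite{BH}. For $n_a=0$ and $n_b=1$, the normalized eigenvalue densities of $G$ and of its block on $[c,1]$ are
\[
d\mu_{[0,1]}=\frac{d\lambda}{\lambda(1-\lambda)}\,\frac1{\pi^2+\log^2\frac{1-\lambda}\lambda},\qquad
d\mu_{[c,1]}=\frac{d\lambda}{\pi\lambda(1-\lambda)}\,\frac{\theta}{\theta^2+\log^2(re^{1/c})}.
\]
The second is supported where $\xi:=e^{1/c}\frac{1-c}c\frac\lambda{1-\lambda}>1$, and $r>0$, $\theta\in(0,\pi)$ solve $1+\log r+i\theta=\xi re^{i\theta}$. The block on $[0,c]$ has density $d\mu_{[0,c]}(\lambda)=d\mu_{[1-c,1]}(1-\lambda)$. With $\mathsf s(x)=-x\log x-(1-x)\log(1-x)$, Corollary~\ref{cor:qssep} then gives
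\begin{equation}\label{eq:density}
\lim_{N\to\infty}\frac{\mathbb E[E]}N=\frac12\int\mathsf s\big(n_a+(n_b-n_a)\lambda\big)\Big[c\,d\mu_{[0,c]}+(1-c)\,d\mu_{[c,1]}-d\mu_{[0,1]}\Big].
\end{equation}
These spectra are derived in \cite{BH} from the large-$N$ scaling and factorization of the moments of $G$, at the level of rigor of theoretical physics, and we do not rederive them. They are used only in \eqref{eq:density}.

\paragraph{Beyond QSSEP.}
Theorem~\ref{thm:lower} gives a sufficient condition for a volume law in any noisy fermionic conductor, with or without interactions. Suppose that $\mathbb E|G_{ij}|^2\ge g/N$, with $g>0$, for a number of pairs across the cut of order $N^2$. Then the mean relative entropy of entanglement is extensive, and so is the mean mutual information. This is the scaling of coherences proposed for mesoscopic systems in \cite{HB}. No information on higher cumulants is needed.

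As for classical data, a Gaussian state $\rho_G$ satisfies $\Tr(\rho_G\,z^{\hat N_X})=\det(1+(z-1)G_{XX})$, where $\hat N_X$ counts the particles in a region $X$. The distribution of $\hat N_X$ therefore fixes the entropy of $X$, as observed by Klich and Levitov \cite{KL}. By Theorem~\ref{thm:main}, the three distributions of $\hat N_A$, $\hat N_B$ and $\hat N_{A\cup B}$ in a given state $\rho_G$ determine its asymptotic PPT cost.

\section{Mathematical method}\label{sec:method}

The theorems rest on two properties of the square root of a Gaussian state. The first gives all the lower bounds.

\begin{proposition}[Square-root inequality]\label{prop:sqrt}
For every Gaussian state $\rho$ and every PPT operator $\sigma$,
\begin{equation}\label{eq:sqrt}
\Tr\big(\sigma\,\cE(\sqrt\rho)\big)\le\Tr\big(\sigma\,\sqrt{\rho_A}\otimes\sqrt{\rho_B}\big).
\end{equation}
If $\sigma$ commutes with $P_A$, the left-hand side equals $\Tr(\sigma\sqrt\rho)$.
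\end{proposition}

The second gives the upper bounds in Theorem~\ref{thm:main}. Note that $\|\sqrt\rho\|_2=1$.

\begin{proposition}[PPT domination]\label{prop:dom}
For every Gaussian state $\rho$ on $N$ modes there is an invertible PPT operator $Y$ with $Y\ge\sqrt\rho$ and $\|Y\|_2\le(4N)^7$.
\end{proposition}

Both are obtained by alternating a partial transposition with an absolute value. Such iterations have been used to bound PPT costs and relative entropies \cite{APE,LMR,Brinster,MSL}. We start from $\sqrt\rho$ and use the fermionic version of the transposition. With these choices the square of each iterate is a Gaussian state with the same marginals, up to transposition, and the iteration reduces to a map on covariance matrices.

It is convenient to let $\Gamma$ act on $\cH_B$ as the linear map that reverses products and fixes each Majorana operator of $\cH_B$. This differs from matrix transposition by a unitary conjugation on $\cH_B$, so no definition above is affected. The map $\Gamma$ is an involution, commutes with adjoints and preserves $\Tr(XY)$. A Majorana monomial with $m$ factors from $B$ is multiplied by $(-1)^{m(m-1)/2}$ under $\Gamma$. Following \cite{EZ,SSR}, let $X\mapsto X^\natural$ be the linear map that multiplies the same monomial by $i^m$. If $X$ commutes with $P$, comparing the two factors gives $X^\natural=\cE(X)^\Gamma+i(X-\cE(X))^\Gamma$, and hence
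\begin{equation}\label{eq:twist}
\cE(X)^\Gamma=\cE(X^\natural),\qquad
(X^\natural)^\dagger=P_A(X^\dagger)^\natural P_A,\qquad
X^\Gamma=\tfrac{1-i}2X^\natural+\tfrac{1+i}2P_AX^\natural P_A .
\end{equation}

\begin{lemma}\label{lem:step}
Let $\rho=\rho_M$, $s\in\mathbb R$ and $W=(\rho^{1/2+is})^\natural$. Then $WW^\dagger$ and $W^\dagger W$ are Gaussian states. For $s=0$, the state $\rho':=WW^\dagger$ has covariance
\begin{equation}\label{eq:map}
M'=\begin{pmatrix}M_{AA}&-C_{AB}\\ C_{BA}&-M_{BB}\end{pmatrix},\qquad C:=\sqrt{1+M^2},
\end{equation}
and $\pm\,\cE(\sqrt\rho)^\Gamma\le\cE(\sqrt{\rho'})$.
\end{lemma}

The map \eqref{eq:map} has a Lyapunov function, which increases as long as any correlation is left.

\begin{lemma}\label{lem:lyap}
With $C'=\sqrt{1+M'^2}$, one has $\tr C'\ge\tr C+\|M_{AB}\|_2^2$.
\end{lemma}

This is where Gaussian fermions are special. A classical state, diagonal in the occupation basis, keeps all of its correlations under $\rho\mapsto\rho'$. A Gaussian state loses all of them in the limit.

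\section{Proofs}\label{sec:proofs}

We use throughout that the square root and the logarithm are operator monotone. We also use the following consequence of the singular value decomposition, valid for any matrix $W$:
\begin{equation}\label{eq:svd}
\pm(W+W^\dagger)\le\sqrt{WW^\dagger}+\sqrt{W^\dagger W}.
\end{equation}

\subsection{The iteration}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
With the scalar product $\langle X,Y\rangle=\Tr(X^\dagger Y)$, the operators on $\cH_A\otimes\cH_B$ form a Fock space of $2N$ modes. Up to normalization, its vacuum is the identity and its occupation basis consists of the ordered Majorana monomials. Its creation operators are $f_j^\dagger X=\frac12(\gamma_jX+PXP\gamma_j)$. Its Majorana operators $L_j=f_j^\dagger+f_j$ and $R_j=i(f_j^\dagger-f_j)$ act as
\[
L_jX=\gamma_jX,\qquad R_jX=iPXP\gamma_j .
\]
By \eqref{eq:normal}, the unit vector $Q=\rho^{1/2+is}$ is obtained by applying a product $\prod_l(\alpha_l+\beta_l\tilde f^\dagger_{2l-1}\tilde f^\dagger_{2l})$ to the vacuum. It is thus a BCS vector and satisfies Wick's rule for the $L_j$ and $R_j$.

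The map $\natural$ is the unitary $\exp(\frac{i\pi}2\sum_{k\in B}f_k^\dagger f_k)$. So $L_j':=\natural^{-1}L_j\natural$ equals $L_j$ for $j\in A$ and $-R_j$ for $j\in B$. Since
\[
\Tr(WW^\dagger\gamma_{j_1}\cdots\gamma_{j_m})=\langle Q,L'_{j_1}\cdots L'_{j_m}Q\rangle,
\]
$WW^\dagger$ is a Gaussian state. By the second identity in \eqref{eq:twist}, $P_AW^\dagger WP_A$ is the same state with $s$ replaced by $-s$. Hence $W^\dagger W$ is Gaussian too.

Now let $s=0$. In the normal form \eqref{eq:normal}, conjugation by $\tilde\gamma_j$ flips the sign of the $\lambda_l$ to which $j$ belongs. This gives $\Tr(Q\tilde\gamma_jQ\tilde\gamma_k)=\delta_{jk}(1-\lambda_l^2)^{1/2}$, that is, $\Tr(Q\gamma_jQ\gamma_k)=C_{jk}$. We obtain the familiar covariance of the canonical purification (see e.g.\ \cite{BC}),
\[
\langle Q,L_jL_kQ\rangle=\delta_{jk}+iM_{jk},\qquad
\langle Q,L_jR_kQ\rangle=iC_{jk},\qquad
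\langle Q,R_jR_kQ\rangle=\delta_{jk}-iM_{jk},
\]
and \eqref{eq:map} follows. Finally, \eqref{eq:twist} gives $W^\dagger=P_AWP_A$. Hence $W+W^\dagger=2\cE(\sqrt\rho)^\Gamma$ and $\sqrt{WW^\dagger}+\sqrt{W^\dagger W}=2\cE(\sqrt{\rho'})$, and the last claim is \eqref{eq:svd}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
The real symmetric matrix $C$ commutes with $M$ and $C^2-M^2=1$, so $C+M$ is orthogonal. Let $Z=1_A\oplus(-1_B)$. Then
\[
(C+M)Z=T+M',\qquad T=\begin{pmatrix}C_{AA}&-M_{AB}\\ M_{BA}&-C_{BB}\end{pmatrix},
\]
where $T$ is symmetric and $M'$ is antisymmetric. Since $T+M'$ is orthogonal, $(T\pm M')(T\mp M')=1$. Adding these two identities gives $T^2=1+M'^2$. Therefore $C'=|T|\le1$, while $\tr(ZT)=\tr C$.

Write $ZT=O|T|$ with $O$ orthogonal. Using $|T|\ge T^2$, we find
\[
\tr C'-\tr C=\tfrac12\tr\big[(1-O)|T|(1-O)^{\mathsf T}\big]\ge\tfrac12\big\|(1-O)|T|\big\|_2^2=\tfrac12\big\||T|-ZT\big\|_2^2 .
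\]
The antisymmetric part of $|T|-ZT$ has zero diagonal blocks and off-diagonal blocks $M_{AB}$ and $M_{BA}$. Its squared norm is $2\|M_{AB}\|_2^2$, which proves the claim.
\end{proof}

Starting from a Gaussian state $\rho_0$, define $\rho_{p+1}=\rho_p'$ and $Q_p=\cE(\sqrt{\rho_p})$, and let $M^{(p)}$ be the covariance of $\rho_p$. Since $0\le\tr C\le2N$, the two lemmas give
\begin{equation}\label{eq:chain}
\pm Q_p^\Gamma\le Q_{p+1},\qquad\|Q_p\|_2\le1,\qquad\sum_{p\ge0}\|M^{(p)}_{AB}\|_2^2\le2N .
\end{equation}
By \eqref{eq:map}, the diagonal blocks of $M^{(2p)}$ are those of $M^{(0)}$. Hence $\rho_{2p}$ converges to the product $\tau_0$ of the marginals of $\rho_0$, and $Q_{2p}\to\sqrt{\tau_0}$.

\begin{proof}[Proof of Proposition~\ref{prop:sqrt}]
Take $\rho_0=\rho$. Using first $\sigma^\Gamma\ge0$ and then $\sigma\ge0$,
\[
\Tr(\sigma Q_{2p})=\Tr(\sigma^\Gamma Q_{2p}^\Gamma)\le\Tr(\sigma^\Gamma Q_{2p+1})=\Tr(\sigma Q_{2p+1}^\Gamma)\le\Tr(\sigma Q_{2p+2}).
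\]
This increasing sequence starts at the left-hand side of \eqref{eq:sqrt} and converges to its right-hand side.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dom}]
Let $\rho=\rho_M$ and start the iteration from the state $\rho_0$ with covariance $(1-1/N)M$. By \eqref{eq:normal}, $\rho_0$ is invertible and $\rho\le(1+1/N)^N\rho_0$. Hence $\sqrt\rho\le2\sqrt{\rho_0}\le4Q_0$.

By \eqref{eq:chain}, there is an integer $1\le r\le2^{10}N^7$ with $\|M_{AB}^{(2r)}\|_2^2\le2^{-9}N^{-6}$. The covariances of $\rho_{2r}$ and $\tau_0$ then differ by at most $1/(16N^3)$ in Hilbert--Schmidt norm, and that of $\tau_0$ has operator norm at most $1-1/N$. The perturbation estimate of Appendix~\ref{app:nearby} gives $\rho_{2r}\le e\,\tau_0$, so $Q_{2r}\le2\sqrt{\tau_0}$. Put
\[
Y_0=\sum_{p=0}^{r-1}\big(Q_{2p}+Q_{2p+1}^\Gamma\big)+2\sqrt{\tau_0}.
\]
Grouping the terms in two different ways and using \eqref{eq:chain}, we get
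\[
Y_0-Q_0\ge\sum_{p=0}^{r-1}\big(Q_{2p+1}^\Gamma+Q_{2p+2}\big)\ge0,\qquad
Y_0^\Gamma\ge\sum_{p=0}^{r-1}\big(Q_{2p}^\Gamma+Q_{2p+1}\big)\ge0 .
\]
Thus $Y=4Y_0$ is PPT, invertible and larger than $\sqrt\rho$, and $\|Y\|_2\le8(r+1)\le(4N)^7$.
\end{proof}

\subsection{Lower bounds on the relative entropy}\label{sec:lower}

We use Lieb's three-matrix inequality \cite{Lieb} in the form given in \cite{SBT}. For Hermitian matrices $H_1,H_2,H_3$,
\begin{equation}\label{eq:lieb}
\Tr e^{H_1+H_2+H_3}\le\int_{\mathbb R}du\,\beta(u)\Tr\Big(e^{H_1}e^{\frac{1+iu}2H_2}e^{H_3}e^{\frac{1-iu}2H_2}\Big),
\end{equation}
where $\beta(u)=\frac\pi2(1+\cosh\pi u)^{-1}$ is a probability density.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\sigma$ be a PPT state commuting with $P_A$ and $P_B$. Let $\rho$ be either $\rho_M$ or $\rho_G$, and $\tau=\rho_A\otimes\rho_B$. Mixing the same small amount of the maximally mixed state into $\omega$ and $\sigma$ does not increase $D(\omega\|\sigma)$, and it changes $I(\rho)$ continuously. We may therefore assume that $\sigma$, $\rho$ and $\tau$ are invertible.

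The operator $F=\frac12(\log\rho-\log\tau)$ is a constant plus a quadratic form in the fermions. For $\rho=\rho_G$ this form contains only terms $c_i^\dagger c_j$. In both cases, $\Tr(\omega F)=\Tr(\rho F)=\frac12I(\rho)$.

The operator $\sigma_u=\tau^{-(1+iu)/4}\sigma\,\tau^{-(1-iu)/4}$ is obtained from $\sigma$ by a local conjugation that commutes with the parities. It is therefore PPT and commutes with $P_A$. By \eqref{eq:lieb} and Proposition~\ref{prop:sqrt},
\[
\Tr e^{F+\log\sigma}\le\int du\,\beta(u)\Tr(\sigma_u\sqrt\rho)\le\int du\,\beta(u)\Tr(\sigma_u\sqrt\tau)=\Tr\sigma=1 .
\]
Positivity of the relative entropy between $\omega$ and the state proportional to $e^{F+\log\sigma}$ now gives
\[
D(\omega\|\sigma)-\Tr(\omega F)\ge-\log\Tr e^{F+\log\sigma}\ge0 .
\]
The last inequality in \eqref{eq:lower} is elementary and is proved in Appendix~\ref{app:qssep}.
\end{proof}

The same argument proves the lower bound in Theorem~\ref{thm:real}. Let $\sigma$ be a product of $k$ positive operators, each commuting with its own parity. Marginals of Gaussian states are Gaussian, so we can apply \eqref{eq:sqrt} repeatedly, splitting off one party at a time. This gives $\Tr(\sigma\sqrt\rho)\le\Tr(\sigma\sqrt\tau)$ with $\tau=\bigotimes_i\rho_i$. The inequality extends to sums of such products, and the proof above goes through with $\omega=\rho$.

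\subsection{Upper bound on the relative entropy}

The next lemma turns a dominating operator into a trial state. It is based on Hayashi's pinching inequality \cite{Hayashi}.

\begin{lemma}\label{lem:pinch}
Let $\rho$ be any density matrix on $\bigotimes_{i=1}^k\cH_i$, with $\dim\cH_i=2^{N_i}$. Let $Y>0$ be separable, or PPT if $k=2$. Then there is a state $\sigma$ of the same kind such that
\[
D(\rho\|\sigma)\le\frac12\sum_iS(\rho_i)-S(\rho)-\Tr(\rho\log Y)+\log\|Y\|_2+\sum_i\log(2N_i+4).
\]
\end{lemma}

\begin{proof}
Round the eigenvalues of $\rho_i+2^{-N_i}$ up to powers of two. The resulting operator $\zeta_i$ satisfies $\zeta_i\ge\rho_i$ and $\Tr\zeta_i\le4$, and it has at most $N_i+2$ distinct eigenvalues. Let $\zeta=\bigotimes_i\zeta_i$ and $\bar Y=\sum_\Pi\Pi Y\Pi$, where $\Pi$ runs over the products of spectral projectors of the $\zeta_i$. Then $\bar Y$ is of the same kind as $Y$ and commutes with $\zeta$. The pinching inequality gives $\bar Y\ge Y/\prod_i(N_i+2)$.

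Take $\sigma=\zeta^{1/4}\bar Y\zeta^{1/4}/z$, where $z=\Tr(\sqrt\zeta\,Y)\le2^k\|Y\|_2$ by the Cauchy--Schwarz inequality. Then
\[
\log\sigma\ge\tfrac12\log\zeta+\log Y-\log\|Y\|_2-\sum_i\log(2N_i+4).
\]
The claim follows because $-\Tr(\rho\log\zeta)\le\sum_iS(\rho_i)$.
\end{proof}

To prove \eqref{eq:rel}, take $Y$ from Proposition~\ref{prop:dom}. Since $Y\ge\sqrt\rho$, we have $-\Tr(\rho\log Y)\le\frac12S(\rho)$. Imposing the parity requirement on $\sigma$ costs at most $\log2$. As $N\ge2$, we obtain
\[
\Eppt(\rho)\le\tfrac12I(\rho)+\log\big[2(N+4)^2(4N)^7\big]\le\tfrac12I(\rho)+9\log(5N).
\]

\subsection{The cost}

We now prove \eqref{eq:cost}. The limits in Theorem~\ref{thm:main} then follow by applying \eqref{eq:rel} and \eqref{eq:cost} to $\rho^{(n)}$.

Write $S$, $S_A$, $S_B$ for the entropies of $\rho$, $\rho_A$, $\rho_B$. By \eqref{eq:normal}, the observable $-\log\rho$ is, in the state $\rho$, a sum of $N$ independent variables with variances of the form $x(1-x)\log^2\frac x{1-x}\le1$. Fix $0<\eta<1/10$ and put $t=\sqrt N/\eta$. Let $\Pi_\rho$ project on the eigenvalues of $\rho$ in $[e^{-S-t},e^{-S+t}]$. Define $\Pi_A$ and $\Pi_B$ likewise from the marginals, and let $\Pi=\Pi_A\otimes\Pi_B$. Chebyshev's inequality gives
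\begin{equation}\label{eq:typ}
\Tr(\rho\,\Pi_\rho)\ge1-\eta^2,\qquad\Tr(\rho\,\Pi)\ge1-2\eta^2,
\end{equation}
and $\Pi$ has rank at most $e^{S_A+S_B+2t}$.

\paragraph{Lower bound.}
Consider the test $\Theta=\Pi\,\Pi_\rho\Pi$. By \eqref{eq:typ},
\[
\Tr(\rho\,\Theta)=\|\Pi_\rho\Pi\sqrt\rho\|_2^2\ge(1-\eta-\sqrt2\eta)^2\ge1-5\eta .
\]
On the other hand, $\Pi_\rho\le e^{(S+t)/2}\sqrt\rho\le2e^{(S+t)/2}\cE(\sqrt\rho)$. For a PPT state $\sigma$, Proposition~\ref{prop:sqrt} applied to $\Pi\sigma\Pi$ therefore gives
\[
\Tr(\sigma\Theta)\le2e^{(S+t)/2}\Tr\big(\Pi\sigma\Pi\sqrt{\rho_A\otimes\rho_B}\big)\le2e^{-I/2+3t/2}.
\]
Since $\Phi_d\le\sum_j|jj\rangle\langle jj|$, any PPT operation satisfies $\Lambda(\Phi_d)\le d\,\sigma$ for some PPT state $\sigma$. If it prepares $\rho$ with error $\epsilon$, then $1-\epsilon-5\eta\le2d\,e^{-I/2+3t/2}$. The choice $\eta=(1-\epsilon)/10$ proves the lower bound in \eqref{eq:cost}.

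\paragraph{Upper bound.}
Take $\eta=\epsilon/10$ and $\kappa=\eta e^{S-t}$. We cut off the large eigenvalues of $\rho$ by setting $\rho_\kappa=\rho/(1+\kappa\rho)$. Then $0\le\rho_\kappa\le\rho$ and $\Tr(\rho-\rho_\kappa)\le\eta+\eta^2$. Moreover $\|\Pi\rho\Pi-\rho\|_1\le2\sqrt2\eta$ by \eqref{eq:typ}, so $\|\Pi\rho_\kappa\Pi-\rho\|_1\le5\eta$. The trace of $\Pi\rho_\kappa\Pi$ is thus at least $1/2$, and the normalized state $\tilde\rho\propto\Pi\rho_\kappa\Pi$ satisfies $\|\tilde\rho-\rho\|_1\le\epsilon$. We shall prepare $\tilde\rho$ exactly.

The Fourier transform $\int ds\,e^{isu}/\cosh(\pi s)=1/\cosh(u/2)$ gives
\begin{equation}\label{eq:fourier}
2\sqrt\kappa\,\rho_\kappa=\int_{\mathbb R}\frac{ds}{\cosh\pi s}\,X_s,\qquad X_s=\tfrac12\big(\kappa^{is}\rho^{1/2+is}+\mathrm{h.c.}\big).
\end{equation}
Let $W=(\rho^{1/2+is})^\natural$. The third identity in \eqref{eq:twist}, together with \eqref{eq:svd}, yields
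\[
\pm X_s^\Gamma\le\tfrac1{\sqrt2}\,\cE\big(\sqrt{WW^\dagger}+\sqrt{W^\dagger W}\big).
\]
By Lemma~\ref{lem:step}, the right-hand side is $2^{-3/2}$ times a sum of four square roots of Gaussian states. By Proposition~\ref{prop:dom}, it is dominated by a PPT operator of Hilbert--Schmidt norm at most $\sqrt2(4N)^7$. The Hermitian operators $X$ for which $\pm X$ admit a common such bound form a compact convex set, and the measure in \eqref{eq:fourier} has total mass one. Hence there is a PPT operator $Y$ with
\[
\pm\rho_\kappa^\Gamma\le\kappa^{-1/2}Y,\qquad\|Y\|_2\le(4N)^7 .
\]
Put $Y_1=2\kappa^{-1/2}\Pi Y^\Gamma\Pi\ge0$. Since $\Pi$ is a product projector, so is $\Pi^\Gamma$, and $(\Pi X\Pi)^\Gamma=\Pi^\Gamma X^\Gamma\Pi^\Gamma$. It follows that
\begin{equation}\label{eq:Y1}
\pm\tilde\rho^\Gamma\le Y_1^\Gamma,\qquad1\le\Tr Y_1\le2\kappa^{-1/2}\|Y\|_2\sqrt{\operatorname{rank}\Pi}\le2\eta^{-1/2}(4N)^7e^{I/2+3t/2}.
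\end{equation}

We conclude with the channel of \cite{APE}. Let $d=\lceil\Tr Y_1\rceil+1$, $\nu=Y_1/\Tr Y_1$ and
\[
\Lambda(X)=\Tr(\Phi_dX)\,\tilde\rho+\Tr\big((1-\Phi_d)X\big)\,\nu .
\]
It maps $\Phi_d$ to $\tilde\rho$. If $\Pi_\pm$ project on the symmetric and antisymmetric subspaces of $\mathbb C^d\otimes\mathbb C^d$, then
\[
d\,\Lambda(X^\Gamma)^\Gamma=\Tr(\Pi_+X)\big[(d-1)\nu^\Gamma+\tilde\rho^\Gamma\big]+\Tr(\Pi_-X)\big[(d+1)\nu^\Gamma-\tilde\rho^\Gamma\big].
\]
Both brackets are positive by \eqref{eq:Y1}, so $\Lambda$ is a PPT operation. Since $d\le3\Tr Y_1$, we get $\log d\le\frac12I+K_\epsilon\sqrt N$ for a suitable $K_\epsilon$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Conclusion}

For fermionic Gaussian states, half the mutual information keeps the meaning it has for pure states. It is the asymptotic cost under PPT operations and the regularized PPT relative entropy of entanglement. For real Gaussian states it is also the regularized relative entropy with respect to separable states. For interacting fermions, the same expression evaluated on the two-point function is a lower bound on the relative entropy of entanglement. The long-range coherences of a driven mesoscopic conductor therefore carry extensive entanglement, however weak the drive. This entanglement belongs to the state at a given realization of the noise. The noise-averaged steady state of QSSEP is classical.

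Some quantities are not determined by our results. For Gaussian states that are not real, which include the QSSEP steady state with complex noise, we only locate $\Esep$ between $I/2$ and $I$. It would be interesting to know whether breaking time-reversal symmetry changes its density, since this could separate conductors with identical counting statistics. For the cost under LOCC we have only the lower bound. Finally, we have not determined how much of this entanglement can be distilled.

\appendix

\section{Upper bound for real states}\label{app:real}

We prove the upper bound in Theorem~\ref{thm:real}. It is the lower bound that needs Gaussianity; here we use only that $\rho$ is real and physical. Pairing two copies by a maximally entangled vector is a device of Hayden and Winter \cite{HW}. Discarding a few copies to approach a tensor power goes back to \cite{BP}, and the use of Chebyshev polynomials follows the approximation of the AND function in \cite{NiSz}.

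We first work with the ordinary tensor power $\varrho=\rho^{\otimes n}$ for even $n$, and put $q=2^N$. The vector $\Omega=\sum_x|x\rangle|x\rangle$, with $x$ running over the occupation basis, lives on two copies and is a product over the $k$ parties. For a perfect matching $\pi$ of the $n$ copies, let $\Omega_\pi$ be the product of these vectors over the pairs of $\pi$. The uniform average $Y_0$ of $|\Omega_\pi\rangle\langle\Omega_\pi|$ is separable. Since $\sqrt\rho$ is a symmetric matrix, $\langle\Omega|\sqrt\rho\otimes\sqrt\rho|\Omega\rangle=\Tr\rho=1$. Also $\langle\Omega_\pi|\Omega_{\pi'}\rangle=q^{\ell}$, where $\ell$ is the number of loops formed by $\pi$ and $\pi'$, and $\sum_{\pi'}x^{\ell}=x(x+2)\cdots(x+n-2)$. Therefore
\[
\Tr(Y_0\sqrt\varrho)=1,\qquad\|Y_0\|_2^2=\prod_{j=0}^{n/2-1}\frac{q^2+2j}{1+2j}\le(en)^{q^2}.
\]

Define two positive maps, where the index $a$ refers to the $a$-th copy:
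\[
\mathcal R(X)=\frac1n\sum_a\Tr_a\big(X(\sqrt\rho)_a\big)\otimes(\sqrt\rho)_a,\qquad
\mathcal D(X)=\frac1n\sum_a\Tr_a(X)\otimes1_a .
\]
Since $0\le\sqrt\rho\le1$, we have $0\le\mathcal R^l(Y_0)\le\mathcal D^l(Y_0)$ for all $l$. The map $\mathcal D$ preserves separability and increases the Hilbert--Schmidt norm by a factor at most $q$. The map $\mathcal R$ is an average of $n$ commuting orthogonal projections. Its eigenvalue $1$ is simple, with eigenvector $\sqrt\varrho$, and its other eigenvalues lie in $[0,1-1/n]$.

Let $T_m$ be the Chebyshev polynomial of degree $m=\lceil n^{2/3}\rceil$ and
\[
\varphi(x)=\sum_l\varphi_lx^l=T_m\Big(\frac{nx}{n-1}\Big)\Big/T_m\Big(\frac n{n-1}\Big).
\]
Then $\varphi(1)=1$ and $|\varphi|\le2e^{-m/\sqrt n}$ on $[0,1-1/n]$. Also $\sum_l|\varphi_l|\le2^m|T_m(i)|\le5^m$. Put
\[
X=\varphi(\mathcal R)(Y_0),\qquad Y=q^{-n/2}+\sum_l|\varphi_l|\,\mathcal D^l(Y_0).
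\]
Then $\|X-\sqrt\varrho\|_2\le2e^{-n^{1/6}}\|Y_0\|_2\to0$. The operator $Y$ is separable, $\pm X\le Y$, and $1\le\|Y\|_2\le e^{o(n)}$.

Next we bound $-\Tr(\varrho\log Y)$. Let $\Pi$ be a typical projector of $\varrho$, with $\Tr(\varrho\,\Pi)\to1$ and rank $e^{nS(\rho)+o(n)}$. Let $\Pi_<$ project on the eigenvalues of $Y$ below $y=(n\|Y\|_2\sqrt{\operatorname{rank}\Pi})^{-1}$. Since $X=\sqrt YV\sqrt Y$ with $\|V\|\le1$,
\[
\|\Pi X\Pi_<\|_2^2\le y\Tr(\Pi Y)\le1/n .
\]
By the triangle inequality, $\Tr(\varrho\,\Pi_<)=\|\sqrt\varrho\,\Pi_<\|_2^2\to0$. Using $Y\ge q^{-n/2}$ on the range of $\Pi_<$, we get
\[
-\Tr(\varrho\log Y)\le-\log y+\tfrac n2\log q\,\Tr(\varrho\,\Pi_<)=\tfrac n2S(\rho)+o(n).
\]
Lemma~\ref{lem:pinch} now provides a separable state $\sigma$ with $D(\rho^{\otimes n}\|\sigma)\le\frac n2I(\rho)+o(n)$.

It remains to pass to fermionic copies. Average $\sigma$ over conjugation by the $kn$ parities, one for each party in each copy. This raises the relative entropy by at most $kn\log2$ and produces a mixture of products of physical states. The state $\rho^{(n)}$ differs from $\rho^{\otimes n}$ by the signs that arise when the modes are reordered party by party. These signs form a diagonal unitary that is a function of the $kn$ parities, so it leaves the averaged $\sigma$ unchanged. Hence
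\[
\lim_{n\to\infty}\tfrac1n\Esep(\rho^{(n)})\le\tfrac12I(\rho)+k\log2,
\]
where the limit exists by subadditivity. Apply this to the real state $\rho^{(j)}$, divide by $j$ and let $j\to\infty$. The last term disappears. Together with the lower bound of Section~\ref{sec:lower}, applied to $\rho^{(n)}$, this proves Theorem~\ref{thm:real}.\qed

\section{Comparison of nearby Gaussian states}\label{app:nearby}

We show that
\[
\|M_0\|\le1-\frac1N\quad\text{and}\quad\|M_1-M_0\|_2\le\frac1{16N^3}\qquad\Longrightarrow\qquad\rho_{M_1}\le e\,\rho_{M_0}.
\]
By \eqref{eq:normal}, $\rho_{M_a}\propto e^{H_a}$ with $H_a=\frac12\sum_{jk}\gamma_j(h_a)_{jk}\gamma_k$ and $h_a=-\operatorname{artanh}(iM_a)$. Both $M_a$ have norm at most $1-1/(2N)$, and on this range $\operatorname{artanh}$ has Lipschitz constant at most $2N$. A Lipschitz function of Hermitian matrices has the same Lipschitz constant in Hilbert--Schmidt norm. Therefore
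\[
\sum_{jk}|(h_1-h_0)_{jk}|\le2N\|h_1-h_0\|_2\le4N^2\|M_1-M_0\|_2\le\frac1{4N}.
\]
For $|u|\le\frac12$ we have $\|e^{2uh_0}\|\le\sqrt{2N}$. The operator $e^{uH_0}\gamma_ke^{-uH_0}=\sum_j\gamma_j(e^{2uh_0})_{jk}$ thus has norm at most $2\sqrt N$, and
\[
\|e^{uH_0}(H_1-H_0)e^{-uH_0}\|\le\tfrac12 .
\]
The operator $V(u)=e^{uH_1}e^{-uH_0}$ solves $V'=V\,e^{uH_0}(H_1-H_0)e^{-uH_0}$, so $\|V(1/2)\|\le e^{1/4}$. This means $e^{H_1}\le e^{1/2}e^{H_0}$. The case $u=0$ gives $\|H_1-H_0\|\le\frac12$, and hence $\Tr e^{H_1}\ge e^{-1/2}\Tr e^{H_0}$. The claim follows.\qed

\section{Mutual information and coherences}\label{app:qssep}

Let $G_0=G_{AA}\oplus G_{BB}$, so that $I(\rho_G)=\tr\mathsf s(G_0)-\tr\mathsf s(G)$. Suppose that the spectrum of $G$ lies in an interval on which $\chi_-\le x(1-x)\le\chi_+$. Since $\mathsf s''(x)=-1/(x(1-x))$, the function $\mathsf s(x)+x^2/(2\chi_+)$ is concave on this interval, and $\mathsf s(x)+x^2/(2\chi_-)$ is convex if $\chi_->0$. The same holds for the corresponding trace functions. Now $G_0=\frac12(G+ZGZ)$ with $Z=1_A\oplus(-1_B)$, and $\tr G^2-\tr G_0^2=2\|G_{AB}\|_2^2$. Hence
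\begin{equation}\label{eq:quad}
\frac{\|G_{AB}\|_2^2}{\chi_+}\le I(\rho_G)\le\frac{\|G_{AB}\|_2^2}{\chi_-}.
\end{equation}
One can always take $\chi_+=1/4$, which gives the last inequality of Theorem~\ref{thm:lower}.

We turn to Corollary~\ref{cor:qssep}. Its first statement is Theorem~\ref{thm:main}. The evolution of $G$ is affine, and in the steady state $G$ has the law of $n_a+(n_b-n_a)\tilde G$, where $0\le\tilde G\le1$ corresponds to reservoir densities $0$ and $1$. The spectrum of $G$ therefore lies between $n_a$ and $n_b$. The stationary second moments were computed exactly at finite $N$ in \cite{BJ}. They give
\[
\mathbb E|G_{ij}|^2=\frac{(n_b-n_a)^2}N\,x(1-y)+O(N^{-2}),\qquad x=\frac iN<y=\frac jN,
\]
uniformly in $i$ and $j$. Summing over $x\le c<y$ yields
\[
\mathbb E\|G_{AB}\|_2^2=\tfrac14N(n_b-n_a)^2c^2(1-c)^2+O(1).
\]
Inserting this into \eqref{eq:quad} proves \eqref{eq:volume}.\qed

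\section{Illustration on a noisy Majorana pair}

Take one mode on each side and $\rho=\frac14(1+i\lambda\gamma_2\gamma_3)$. The matrix $C$ is diagonal, so the iteration \eqref{eq:map} reaches a product state in one step. The state is real, and Theorems~\ref{thm:main} and \ref{thm:real} give the same value per copy for the PPT cost and for both relative entropies,
\[
\frac12I(\rho)=\frac12\Big[\log2-\mathsf s\Big(\frac{1+\lambda}2\Big)\Big].
\]
At $|\lambda|=1$ this is $\frac12\log2$, which agrees with the regularized entanglement of formation found in \cite{Salek}.

Read as a two-qubit matrix, $\rho=\frac14(1-\lambda\,\sigma^x\otimes\sigma^x)$ is separable, and so are its ordinary tensor powers. The example shows that the per-copy formulas do require fermionic copies. The single-copy estimates \eqref{eq:rel} and \eqref{eq:cost}, which are the ones used for QSSEP, involve no choice of this kind.

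\begin{thebibliography}{99}
\bibitem{WVHC} M. M. Wolf, F. Verstraete, M. B. Hastings and J. I. Cirac, \emph{Area laws in quantum systems: mutual information and correlations}, Phys. Rev. Lett. \textbf{100}, 070502 (2008).
\bibitem{GH} M. J. Gullans and D. A. Huse, \emph{Entanglement structure of current-driven diffusive fermion systems}, Phys. Rev. X \textbf{9}, 021007 (2019).
\bibitem{BH} D. Bernard and L. Hruza, \emph{Exact entanglement in the driven quantum symmetric simple exclusion process}, SciPost Phys. \textbf{15}, 175 (2023), arXiv:2304.10988.
\bibitem{BJ} D. Bernard and T. Jin, \emph{Open quantum symmetric simple exclusion process}, Phys. Rev. Lett. \textbf{123}, 080601 (2019).
\bibitem{McC} E. McCulloch, \emph{Typicality of entanglement growth and transport fluctuations in quantum symmetric exclusion processes}, arXiv:2610.36048.
\bibitem{BCW} M.-C. Ba\~nuls, J. I. Cirac and M. M. Wolf, \emph{Entanglement in fermionic systems}, Phys. Rev. A \textbf{76}, 022311 (2007).
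\bibitem{Spee} C. Spee, K. Schwaiger, G. Giedke and B. Kraus, \emph{Mode entanglement of Gaussian fermionic states}, Phys. Rev. A \textbf{97}, 042325 (2018).
\bibitem{EZ} V. Eisler and Z. Zimbor\'as, \emph{On the partial transpose of fermionic Gaussian states}, New J. Phys. \textbf{17}, 053048 (2015).
\bibitem{SSR} H. Shapourian, K. Shiozaki and S. Ryu, \emph{Partial time-reversal transformation and entanglement negativity in fermionic systems}, Phys. Rev. B \textbf{95}, 165101 (2017).
\bibitem{EEZ} J. Eisert, V. Eisler and Z. Zimbor\'as, \emph{Entanglement negativity bounds for fermionic Gaussian states}, Phys. Rev. B \textbf{97}, 165123 (2018).
\bibitem{NS} A.-R. Negari and F. Salek, \emph{Extendibility of fermionic Gaussian states}, arXiv:2508.18532.
\bibitem{Salek} F. Salek, A.-R. Negari, G. Smith, J. Eisert and D. Leung, \emph{Nonadditivity in fermionic quantum Shannon theory}, arXiv:2610.06758.
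\bibitem{Adesso} G. Adesso, \emph{Non-optimality of fermionic Gaussian entanglement of formation}, arXiv:2611.37222.
\bibitem{LMR} L. Lami, F. A. Mele and B. Regula, \emph{Computable entanglement cost under positive partial transpose operations}, Phys. Rev. Lett. \textbf{134}, 090202 (2025).
\bibitem{MSL} F. A. Mele, S. Sen and L. Lami, \emph{Cost of entanglement simplified: a single-letter formula (after all)}, arXiv:2611.41528.
\bibitem{PG} M. Parentin and R. Ganardi, \emph{All about entanglement cost}, arXiv:2612.27193.
\bibitem{Bravyi} S. Bravyi, \emph{Lagrangian representation for fermionic linear optics}, Quantum Inf. Comput. \textbf{5}, 216 (2005).
\bibitem{VP} V. Vedral and M. B. Plenio, \emph{Entanglement measures and purification procedures}, Phys. Rev. A \textbf{57}, 1619 (1998).
\bibitem{Rains} E. M. Rains, \emph{A semidefinite program for distillable entanglement}, IEEE Trans. Inf. Theory \textbf{47}, 2921 (2001).
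\bibitem{APE} K. Audenaert, M. B. Plenio and J. Eisert, \emph{Entanglement cost under positive-partial-transpose-preserving operations}, Phys. Rev. Lett. \textbf{90}, 027901 (2003).
\bibitem{WGC} M. M. Wolf, G. Giedke and J. I. Cirac, \emph{Extremality of Gaussian quantum states}, Phys. Rev. Lett. \textbf{96}, 080502 (2006).
\bibitem{HB} L. Hruza and D. Bernard, \emph{Coherent fluctuations in noisy mesoscopic systems, the open quantum SSEP, and free probability}, Phys. Rev. X \textbf{13}, 011045 (2023).
\bibitem{KL} I. Klich and L. Levitov, \emph{Quantum noise as an entanglement meter}, Phys. Rev. Lett. \textbf{102}, 100502 (2009).
\bibitem{Brinster} R. Brinster, T. V. Kondra, H. Kampermann, D. Bru{\ss} and N. Wyderka, \emph{Multinegativity and single-letter formulas for asymptotic entanglement}, arXiv:2609.20698.
\bibitem{BC} P. Bueno and H. Casini, \emph{Reflected entropy, symmetries and free fermions}, J. High Energy Phys. \textbf{05}, 103 (2020).
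\bibitem{Lieb} E. H. Lieb, \emph{Convex trace functions and the Wigner--Yanase--Dyson conjecture}, Adv. Math. \textbf{11}, 267 (1973).
\bibitem{SBT} D. Sutter, M. Berta and M. Tomamichel, \emph{Multivariate trace inequalities}, Commun. Math. Phys. \textbf{352}, 37 (2017).
\bibitem{Hayashi} M. Hayashi, \emph{Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing}, J. Phys. A \textbf{35}, 10759 (2002).
\bibitem{HW} P. Hayden and A. Winter, \emph{Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$}, Commun. Math. Phys. \textbf{284}, 263 (2008).
\bibitem{BP} F. G. S. L. Brand\~ao and M. B. Plenio, \emph{A generalization of quantum Stein's lemma}, Commun. Math. Phys. \textbf{295}, 791 (2010).
\bibitem{NiSz} N. Nisan and M. Szegedy, \emph{On the degree of Boolean functions as real polynomials}, Comput. Complexity \textbf{4}, 301 (1994).
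\end{thebibliography}

\end{document}
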